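# ON THE BEST ORDER OF BIAS OF THE GENERALIZED REFLECTION ESTIMATOR OF A DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized reflection estimator of a distribution function on $[0,1]$ has a bias of order $h^2$ at the boundary point $x=1-ch$. We determine how far this bias can be reduced, for fixed $c\in\,]0,1[$ and smooth distributions, by a nonrandom monotone transformation that may depend on the bandwidth $h$. Over all such transformations and all symmetric probability kernels on $[-1,1]$, the best order is $h^R$, where $R$ is the least odd integer not smaller than $\pi/(4\arctan\sqrt c)$. For a fixed log-concave kernel $k$, the best exponent runs through $3,5,7,\dots$ between thresholds $c_N\sim 2k(0)N^{-4}$. For a strictly unimodal kernel, the order $h^3$ is attained at each such $c$ with a smaller asymptotic variance than that of ordinary reflection. No pilot estimate is needed.

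**Keywords:** Boundary effects, Bias reduction, Distribution function, Generalized reflection, Moment problem.

**AMS Subject Classification:** 62G05, 62G20, 44A60.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a distribution function $F$ with density $f$ on $[0,1]$, and let $F_n$ be their empirical distribution function. Nadaraya [9] smoothed $F_n$ by

$$F_C(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big),\qquad K(t)=\int_{-\infty}^tk(s)\,ds,$$

where $k$ is a symmetric density on $[-1,1]$ and $h$ is the bandwidth. If $f(1)>0$, the bias of $F_C$ at $x=1-ch$, $0<c<1$, is of order $h$. Almi and Sayah [1] correct it by adding a transformed and reflected copy of the sample:

$$F_G(x)=F_C(x)+\frac1n\sum_{i=1}^nK\Big(\frac{x-2+g(X_i)}{h}\Big),\tag{1}$$

where $g$ is increasing and $g(1)=g'(1)=1$. Let $Z$ have density $k$, and put $\mu_2=EZ^2$ and $a_j=E(Z-c)_+^j$. Their expansion of the bias can then be written

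$$Bias(F_G(x))=\frac{h^2}{2}\big\{(\mu_2-2a_2)f'(1)+a_2f(1)g''(1)\big\}+o(h^2).\tag{2}$$

They select $g(t)=t-a_1t(1-t)^2$ by simulation. This transformation depends on $c$ but not on the data, which raises a question: what is the best that a nonrandom transformation can do?

Reflection of transformed data was developed for densities by Zhang, Karunamuni and Jones [16] and Karunamuni and Alberts [6], whose transformations use a pilot estimate. Koláček and Karunamuni [7] adapted it to distribution functions. Boundary kernels for distribution functions were studied by Tenreiro [13, 14] and Zhang, Li and Zhang [17]. All these are second order corrections. Higher orders are usually obtained from signed weights, as in the boundary kernels of Gasser, Müller and Mammitzsch [3], the infinite-order kernels of Berg and Politis [2], and the extension method of Mynbaev and Martins-Filho [8]. To our knowledge, neither a higher order nor a limit on the order has been established for (1).

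Since $\mu_2>2a_2$, no fixed smooth $g$ cancels (2) for all $f$. We show that the situation changes when $g$ may depend on $h$. Choosing $g$ then amounts to solving a truncated Stieltjes moment problem. This problem is always solvable up to the second moment, so the term in $h^2$ can always be removed. It ceases to be solvable at a finite order, which we determine. We use the classical theory of moments [5, 11]. The use of Lagrange weights at Chebyshev points in Theorem 2.2 is borrowed from the extrapolation designs of Hoel and Levine [4].

Section 2 contains the results and their proofs. Section 3 evaluates the constants for the Epanechnikov kernel, and Section 4 concludes.

## 2. Main results

The following assumptions are in force throughout.

- $A_1$: $k$ is a bounded symmetric probability density, positive on $]-1,1[$ and zero outside $[-1,1]$.
- $A_2$: $x=1-ch$, with $0<c<1$ and $h\le 1/2$. In expansions of the bias and variance, $c$ is fixed and $h\to0$.

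We write $F\in C^r$ if $F$ has $r$ continuous derivatives on some interval $[1-\eta,1]$. A transformation $g=g_h$ may depend on $h$, $c$ and $k$, but not on the data or on $F$. We consider two conditions on it.

- $H_1$: $g$ is a nondecreasing map from $[0,1]$ to $[0,1]$.
- $H_2$: $g$ is an increasing homeomorphism of $[0,1]$, equal to the identity near $1$.

An integer $r$ is an *attainable order* at $c$ if some family $(g_h)$ satisfying $H_1$ gives $Bias(F_G(x))=O(h^r)$ for every $F\in C^r$. Let $R_k(c)$ be the largest attainable order. Our impossibility results hold under $H_1$. Our constructions satisfy $H_2$, and hence the conditions of [1].

Put $p=K(-c)$. For a function $P$ on $[0,\infty[$, define

$$\begin{aligned}L(P)&=EP\big((c+Z)_+\big)-P(c)+pP(0)\\&=\int_0^{1+c}P(u)k(u-c)\,du-P(c)+2pP(0).\end{aligned}\tag{3}$$

Let $m_j=L(u^j)$, so that $m_0=p$ and $m_j=E(c+Z)_+^j-c^j$ for $j\ge1$. By the symmetry of $Z$,

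$$m_1=a_1,\qquad m_2=\mu_2-a_2,\qquad m_3=3c\mu_2+a_3.\tag{4}$$

The Hankel determinants of this sequence are

$$D_{2N}=\det(m_{i+j})_{i,j=0}^N,\qquad D_{2N+1}=\det(m_{i+j+1})_{i,j=0}^N .$$

Call a polynomial *positive* if it is nonnegative on $[0,\infty[$ and not identically zero. A positive polynomial of degree at most $q$ is a sum of polynomials $A^2$ and $uB^2$ of degree at most $q$ (see [11, Chapter 3]). Sylvester's criterion therefore gives

$$D_0,\dots,D_q>0\iff L(P)>0\ \text{ for every positive }P\text{ with }\deg P\le q.\tag{5}$$

The same holds for any linear functional and its own determinants. Moreover, if $j=2N+e\ge2$ with $e\in\{0,1\}$, and $D_0,\dots,D_{j-1}>0$, the Schur complement formula gives

$$\frac{D_j}{D_{j-2}}=\min\big\{L(u^eA^2):A\text{ monic of degree }N\big\}.\tag{6}$$

We encode a transformation by a measure $\nu$ of mass $p$ on $[0,\infty[$, and write

$$\rho(u)=\nu(]u,\infty[),\qquad \phi(u)=K(c-u)-\rho(u),\qquad v(\nu)=\int_0^\infty\phi^2(u)\,du .$$

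Subscripts on $\nu$ carry over to $\rho$ and $\phi$. Ordinary reflection corresponds to the measure $\nu_0$ with tail $\rho_0(u)=K(-c-u)$ and moments $a_1,a_2,\dots$. We call $\nu$ *regular* if $\rho$ is continuous, equals $\rho_0$ near $0$, is strictly decreasing on some interval $[0,b]$, and vanishes on $[b,\infty[$. The regular measures form a convex set containing $\nu_0$. Finally, put $Y_i=1-X_i$ and $S(y)=1-F(1-y)$.

**Lemma 2.1.** *(i) To each $g$ satisfying $H_1$ there corresponds a measure $\nu$ of mass $p$ on $[0,1/h]$ such that, almost surely, $1-F_G(x)=n^{-1}\sum_i\phi(Y_i/h)$. Moreover,*

$$Bias(F_G(x))=\int S(hu)\,\nu(du)-L\big(S(h\,\cdot)\big).\tag{7}$$

*(ii) A regular measure $\nu$ corresponds, for each $h<1/b$, to a transformation satisfying $H_2$. For this family and $F\in C^r$, $r\geq 1$,*

$$Bias(F_G(x))=\sum_{j=1}^r\frac{S^{(j)}(0)}{j!}\Big(\int u^jd\nu-m_j\Big)h^j+o(h^r),\tag{8}$$

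$$Var(F_G(x))=\frac hn f(1)v(\nu)+o\Big(\frac hn\Big).\tag{9}$$

*Proof.* (i) Consider the function

$$u\mapsto K\Big(-c-\frac{1-g(1-hu)}{h}\Big),\qquad 0\le u\le 1/h,\tag{10}$$

extended by zero. It is nonincreasing, with values in $[0,p]$. Outside a countable set it is therefore the tail of a measure $\nu$ of mass $p$, any missing mass being placed at $0$. The representation of $1-F_G$ follows from (1) and $1-K(t)=K(-t)$. By Fubini's theorem,

$$EK(c-Y_1/h)=ES\big(h(c+Z)_+\big),\qquad E\rho(Y_1/h)=\int S(hu)\,\nu(du).$$

Since $1-F(x)=S(ch)$ and $S(0)=0$, this proves (7).

(ii) The function $\gamma(u)=-c-K^{-1}(\rho(u))$ is an increasing homeomorphism from $[0,b]$ onto $[0,1-c]$, equal to the identity near $0$. Set $g(1-hu)=1-h\gamma(u)$ for $u\le b$, and complete $g$ linearly with $g(0)=0$. Then $H_2$ holds and (10) equals $\rho$. Taylor's formula in (7) gives (8). The function $\phi$ is bounded, compactly supported and free of $h$. Hence $E\phi^2(Y_1/h)=hf(1)v(\nu)+o(h)$ and $E\phi(Y_1/h)=O(h)$, which gives (9). □

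Let $\Delta_j$ be the bias of $F_G(x)$ when $F(t)=1-(1-t)^j$. By (7), every positive polynomial $P=\sum_{j\le d}\alpha_ju^j$ satisfies

$$0\le\int P\,d\nu=L(P)+\sum_{j=1}^d\alpha_jh^{-j}\Delta_j.\tag{11}$$

If $L(P)<0$, then $\Delta_1,\dots,\Delta_d$ cannot all be $o(h^d)$. Thus

$$L(P)<0\ \text{ for a positive }P\text{ of degree }d\ \Longrightarrow\ R_k(c)\le d.\tag{12}$$

This obstruction persists if one requires $f(1)>0$. Indeed, the bias is linear in $F$, so each of these distributions may be averaged with the uniform one.

**Lemma 2.2.** *Let $s_0=p$, and suppose that the Hankel determinants of $s_0,\dots,s_q$ are all positive. Then some regular measure has the moments $s_0,\dots,s_q$.*

*Proof.* The vectors $(\int u^jd\nu)_{1\le j\le q}$, with $\nu$ regular, form a convex set $\mathcal M$. For $z>0$, a regular measure on $[0,z]$ can put almost all its mass arbitrarily near $z$. So the closure of $\mathcal M$ contains $p(z,\dots,z^q)$ for every $z\ge0$.

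If $(s_1,\dots,s_q)\notin\mathcal M$, the separation theorem provides $(\alpha_1,\dots,\alpha_q)\ne0$ such that

$$P(z)=\sum_{j=1}^q\alpha_jz^j-\frac1p\sum_{j=1}^q\alpha_js_j\ge0\qquad(z\ge0).$$

The functional $z^j\mapsto s_j$ vanishes on this positive polynomial, contrary to (5). □

The first theorem gives the best order and the best constant for a given kernel.

**Theorem 2.1 (Best transformation).** *There is a first index $q$ with $D_q\le0$, and $q\ge3$. Put $\beta_*=-D_q/D_{q-2}$.*

*(i) For every $\beta>\beta_*$ there is a family satisfying $H_2$ such that, for all $F\in C^q$, the variance is $O(h/n)$ and*

$$Bias(F_G(x))=\frac{(-1)^{q-1}F^{(q)}(1)}{q!}\,\beta h^q+o(h^q).$$

*(ii) Every family satisfying $H_1$ that attains the order $q$ has $\liminf_{h\to0}h^{-q}\Delta_q\ge\beta_*$.*

*In particular $R_k(c)\ge q$, with equality if $D_q<0$.*

*Proof.* The first step of the next proof, which does not use the present theorem, gives a positive polynomial with $L(P)<0$. So $q$ exists by (5).

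We have $D_0=p>0$ and $D_1=a_1>0$. Also $m_2=\mu_2-a_2>a_2$, and $pa_2\ge a_1^2$ by the Cauchy–Schwarz inequality. Thus $D_2>0$ and $q\ge3$.

(i) Replacing $m_q$ by $m_q+\beta$ changes $D_q$ into $D_q+\beta D_{q-2}>0$ and leaves the earlier determinants unchanged. Apply Lemma 2.2 to the modified sequence, and then (8) and (9).

(ii) Let $P=u^eA^2$ realize the minimum in (6) for $j=q$. It is monic of degree $q$, and $L(P)=-\beta_*$. Since $\Delta_j=O(h^q)$ for $j<q$, inequality (11) reads $0\le-\beta_*+h^{-q}\Delta_q+O(h)$. The last assertion follows from (i) and (12). □

When the kernel is also free, the answer has a closed form.

**Theorem 2.2 (Best kernel and transformation).** *For every $c\in\,]0,1[$, the maximum of $R_k(c)$ over the kernels satisfying $A_1$ is the least odd integer $R$ such that*

$$R\ \ge\ \frac{\pi}{4\arctan\sqrt c}.$$

*Proof.* Put $\theta=\arctan\sqrt c<\pi/4$. Then $c/(1+c)=\sin^2\theta$ and $R\ge3$. Let $T_r$ be the Chebyshev polynomial of odd degree $r$, and put

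$$W_r(z)=\tfrac12\big(1-T_r(1-2z)\big),\qquad\text{so that}\quad W_r(\sin^2t)=\sin^2(rt).$$

Since $r$ is odd, $W_r$ is a positive polynomial.

*Step 1: no kernel exceeds $R$.* Let $\omega=\pi/(4R)\le\theta$, $b=c/\sin^2\omega\ge1+c$ and $P(u)=W_R(u/b)$. Then $P(0)=0$ and $P(c)=1/2$. Also $P<1$ on $[0,1+c]$, except at finitely many points.

The polynomial $T_R$ is strictly convex to the right of its largest critical point $\cos(\pi/R)$. Hence $W_R$ is strictly concave on $[0,\sin^22\omega]$. As $2c/b=2\sin^2\omega\le\sin^22\omega$, the polynomial $P$ is strictly concave on $[0,2c]$. By symmetry,

$$2L(P)=E\big[P(c+|Z|)+P\big((c-|Z|)_+\big)-1\big].$$

When $0<|Z|\le c$, the bracket is negative by concavity. When $|Z|>c$, it equals $P(c+|Z|)-1$, which is negative almost surely. So $L(P)<0$, and (12) gives $R_k(c)\le R$.

*Step 2: some kernel attains $R$.* Let $r=R-2$, so that $r\theta<\pi/4$. Take the nodes

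$$u_j=(1+c)\sin^2\frac{j\pi}{2r},\qquad j=0,\dots,r.$$

We have $u_1>2c$, because $\sin^2(\pi/2r)\ge2\sin^2(\pi/4r)>2\sin^2\theta$. Let $\ell_j$ be the value at $c$ of the $j$th Lagrange polynomial of these nodes. Since $u_0<c<u_1$, we have $0<\ell_0<1$, and $\ell_j$ has the sign of $(-1)^{j-1}$ for $j\ge1$. Interpolating $W_r(u/(1+c))$ gives

$$w:=\sum_{j\text{ odd}}\ell_j=\sin^2(r\theta)<\tfrac12 .$$

Let $U$ equal $u_j$ with probability $2\ell_j$ for each odd $j$. With the remaining probability $1-2w$, let $U$ be uniform on $]2c,1+c[$. Take $Z=\pm(U-c)$ with an independent fair sign. Then $c<|Z|\le1$ and $p=1/2$. The first line of (3) becomes

$$L(P)=\sum_{j\text{ odd}}\ell_jP(u_j)+\big(\tfrac12-w\big)\bar P+P(0)-P(c),$$

where $\bar P$ is the mean of $P$ over $]2c,1+c[$.

Let $P$ be positive of degree at most $r+1$, and let $\alpha\ge0$ be its coefficient of $u^{r+1}$. Then

$$P(c)=\sum_{j=0}^r\ell_jP(u_j)+\alpha\prod_{j=0}^r(c-u_j),$$

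and the product is negative because $r$ is odd. Therefore

$$L(P)=(1-\ell_0)P(0)+\sum_{j\ge2\text{ even}}|\ell_j|P(u_j)+\alpha\prod_{j=0}^r|c-u_j|+\big(\tfrac12-w\big)\bar P>0 .$$

By (5), $D_0,\dots,D_{R-1}>0$ for this law of $Z$. The law is a weak limit of laws whose densities satisfy $A_1$. It has no atom at $c$, so $m_0,\dots,m_{R-1}$ converge along the approximation. Some kernel satisfying $A_1$ thus has $D_0,\dots,D_{R-1}>0$, and Theorem 2.1 gives $R_k(c)\ge R$. □

The optimal kernels just constructed change with $c$. The uniform, triangular, Epanechnikov, biweight and triweight kernels are all log-concave, and for such a kernel the order grows more slowly as $c\to0$.

**Theorem 2.3 (Log-concave kernels).** *Let $k$ be log-concave. For each $N\ge1$, the function $c\mapsto D_{2N+1}$ has a smallest zero $c_N$ in $]0,1[$. With $c_0=1$, we have $c_0>c_1>c_2>\cdots$ and*

$$R_k(c)=2N+1\qquad\text{for }c_N<c<c_{N-1}.$$

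*Moreover,*

$$c_N\sim\frac{2k(0)}{N^4}\quad(N\to\infty),\qquad R_k(c)\sim\Big(\frac{32\,k(0)}{c}\Big)^{1/4}\quad(c\to0).$$

*Proof.* The kernel is continuous on $]-1,1[$ and $k\le k(0)$. Let $\Omega_j$ be the set of $c\in[0,1[$ at which $D_0,\dots,D_j>0$. At $c=0$ we have $L(P)=\int_0^1Pk$, so $0\in\Omega_j$ for all $j$. By Theorem 2.1, $\Omega_2=[0,1[$.

*Step 1: the direction in which a determinant crosses zero.* Differentiation in $c$ gives $m_0'=-k(c)$, $m_1'=-p$, and $m_j'=jm_{j-1}$ for $j\ge2$. For a fixed polynomial $P$, this means

$$\frac{\partial}{\partial c}L(P)=L(P')-2pP'(0)-k(c)P(0).\tag{13}$$

Let $j=2N+e\ge3$. On $\Omega_{j-1}$, put $d_j=D_j/D_{j-2}$ and let $A$ be the minimizer in (6). It is the unique monic polynomial of degree $N$ with $L(u^eAQ)=0$ for all $Q$ of degree less than $N$. Its coefficients are differentiable in $c$, and $\partial A/\partial c$ has degree less than $N$. So $d_j'$ is given by (13) with $P=u^eA^2$.

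Suppose that $d_j(c)=0$. Then $L(u^eAQ)=0$ for all $Q$ of degree at most $N$. We distinguish two cases.

Let $j$ be odd. Then $L(uAA')=0$, so $d_j'=L(A^2)-2pA(0)^2$. Writing $A=A(0)+uQ$ gives $L(A^2)=A(0)L(A)$. The form $L(Q^2)$ is positive definite for $\deg Q\le N$, so $L(A^2)>0$ and $L(A)^2\le pL(A^2)$. It follows that $0<L(A^2)\le pA(0)^2$, and

$$d_j'(c)\le-pA(0)^2<0.\tag{14}$$

Let $j$ be even. Then $L(AA')=0$, so $d_j'=-4pA(0)A'(0)-k(c)A(0)^2$. If $A=(u-z)Q$, orthogonality to $\bar Q$ gives $z=L(uQ\bar Q)/L(Q\bar Q)>0$. Thus the zeros $z_1,\dots,z_N$ of $A$ are positive.

Now let $z$ be the minimum of $L(uQ^2)/L(Q^2)$ over real $Q\neq0$ of degree less than $N$. For a minimizer $Q$, the polynomial $(u-z)Q$ is orthogonal to all polynomials of degree less than $N$, so it is a multiple of $A$. Comparison with $Q=1$ shows that $A$ has a zero $z\le m_1/p$.

The function $K$ is log-concave [10], so $K(-c-u)\le p\,e^{-uk(c)/p}$. Integration over $u>0$ yields $m_1\le p^2/k(c)$. Hence $\sum_i1/z_i\ge k(c)/p$, and

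$$d_j'(c)=A(0)^2\Big(4p\sum_i\frac1{z_i}-k(c)\Big)\ge3k(c)A(0)^2>0.\tag{15}$$

*Step 2: the thresholds.* Suppose that $\Omega_{j-1}$ is an interval $[0,t[$, and recall that $d_j(0)>0$. For even $j$, (15) excludes a first zero of $d_j$, so $\Omega_j=\Omega_{j-1}$. For odd $j$, (14) shows that $d_j$ has at most one zero in $[0,t[$ and is negative after it. By induction,

$$\Omega_{2N+1}=\Omega_{2N+2}=[0,c_N[$$

for some $1=c_0\ge c_1\ge\cdots>0$, and $D_{2N+1}<0$ on $]c_N,c_{N-1}[$. Theorem 2.1 gives $R_k(c)=2N+1$ on that interval.

We check that the inequalities are strict, which also identifies $c_N$ as the smallest zero of $D_{2N+1}$. By (4), $D_3\to-\mu_2^2$ as $c\to1$, so $c_1<1$. Assume that $c_N<c_{N-1}$ and take $c=c_N$. Then $L(uA^2)=0$ for a monic $A$ of degree $N$.

Suppose that $L\ge0$ on all positive polynomials of degree at most $2N+4$. A null vector of a semidefinite form is orthogonal to every vector. Applied to the form $L(uQ^2)$, $\deg Q\le N+1$, this gives $L(u^2A^2)=0$. Applied next to the form $L(Q^2)$, $\deg Q\le N+2$, it gives $L(u(u-c)^2A^2)=0$. But this last quantity is strictly positive by (3).

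Therefore, at $c=c_N$, some positive $P$ of degree at most $2N+4$ has $L(P)<0$. By continuity, $c_{N+1}<c_N$. Theorem 2.1 and (12) also give

$$2N+1\le R_k(c_N)\le2N+4.\tag{16}$$

*Step 3: asymptotics.* The first nonpositive determinant always has an odd index. So $c<c_N$ if and only if the form $L(uB^2)$ is positive definite for $\deg B\le N$. By (3), this is equivalent to

$$c<\Lambda_N(c):=\min\Big\{\int_0^{1+c}uB^2(u)k(u-c)\,du:\ \deg B\le N,\ B(c)=1\Big\}.$$

Let $\lambda_N(z)$ be the minimum of $\int_0^1uB^2du$ under the constraints $\deg B\le N$ and $B(z)=1$. Then $1/\lambda_N(z)=\sum_{j\le N}\pi_j^2(z)$, where the $\pi_j$ are the orthonormal Jacobi polynomials for the weight $u$ on $[0,1]$. They satisfy $\max_{[0,1]}\pi_j^2=\pi_j^2(0)=2(j+1)^3$ (see [12, Chapter IV and Theorem 7.32.1]). Thus

$$\lambda_N(z)\ge\lambda_N(0)=\frac{2}{(N+1)^2(N+2)^2},\qquad 0\le z\le1.$$

In particular, the minimizer for $z=0$ is bounded by $1$ on $[0,1]$. By Markov's inequality its derivative is bounded by $2N^2$ there. Using it as a trial polynomial shows that $\lambda_N(z)\sim2N^{-4}$ whenever $0\le z=o(N^{-2})$.

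Take $c=\tau N^{-4}$ with $\tau>0$ fixed. Given $\varepsilon\in\,]0,1[$, the Weierstrass theorem provides a polynomial $V$ with $V^2<k$ on $[0,1-\varepsilon]$ and $V^2(0)>(1-\varepsilon)k(0)$. For large $N$ we have $V^2(u)\le k(u-c)$ on that interval. Hence

$$V^2(c)(1-\varepsilon)^2\lambda_{N+\deg V}\Big(\frac{c}{1-\varepsilon}\Big)\le\Lambda_N(c)\le k(0)(1+c)^2\lambda_N\Big(\frac c{1+c}\Big).$$

Letting $N\to\infty$ and then $\varepsilon\to0$ gives $N^4\Lambda_N(c)\to2k(0)$. So, for large $N$, $c<c_N$ if $\tau<2k(0)$, and $c\ge c_N$ if $\tau>2k(0)$. This proves $c_N\sim2k(0)N^{-4}$. The formula for $R_k(c)$ follows, with (16) covering the thresholds. □

We turn to the variance. Let $F_G^0$ denote the estimator (1) for any $g$ that satisfies $H_1$, does not depend on $h$, and has $g(1)=g'(1)=1$. This covers ordinary reflection and the estimator of [1]. For such a $g$, the function (10) tends to $\rho_0$, and it vanishes on $[2,\infty[$ for small $h$. By dominated convergence, $F_G^0$ satisfies (9) with the constant $v(\nu_0)$.

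**Theorem 2.4 (Variance).** *Let $k$ be strictly decreasing on $[0,1[$.*

*(i) For each $c\in\,]0,1[$ there is a family satisfying $H_2$ whose bias is $o(h^2)$ for all $F\in C^2$ and $O(h^3)$ for all $F\in C^3$, and whose variance is given by (9) with $v(\nu)<v(\nu_0)$.*

*(ii) For each integer $r\ge2$ there are constants $c_*,C>0$, depending only on $k$ and $r$, with the following property. For all $c\le c_*$ and $h\le1/2$, some $g$ satisfying $H_2$ gives*

$$|Bias(F_G(x))|\le C\,c\,h^r\|F^{(r)}\|_\infty,\qquad Var(F_G(x))\le C\,c^2\,\frac hn\,\|f\|_\infty$$

*for every $F$ with $r$ continuous derivatives on $[0,1]$.*

*Proof.* (i) By (8), it suffices to find a regular $\nu$ with first two moments $m_1,m_2$ and with $v(\nu)<v(\nu_0)$. By Lemma 2.2, a regular measure with first moment $m_1$ can have any second moment greater than $m_1^2/p$.

We first lower the variance. Put $z=m_1/p\in\,]0,1-c[$ and $\rho_*=p\,\mathbb 1_{[0,z[}$. The function $\phi_0$ is strictly decreasing on $[0,1-c]$, since $\phi_0'(u)=k(c+u)-k(c-u)<0$ almost everywhere there. Also $\int\rho_*=\int\rho_0=m_1$. Therefore

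$$\int\phi_0(\rho_*-\rho_0)=\int\big(\phi_0-\phi_0(z)\big)(\rho_*-\rho_0)>0.$$

Let $\nu_1$ be regular with moments $m_1$ and $m_1^2/p+\eta<m_2$, where $\eta>0$. Then

$$\int|\rho_1-\rho_*|=\int|u-z|\,d\nu_1\le\sqrt{p\eta},$$

so $\int\phi_0(\rho_1-\rho_0)>0$ for small $\eta$. For small $t>0$, the measure $\nu_2=(1-t)\nu_0+t\nu_1$ then satisfies

$$v(\nu_2)=\int\big(\phi_0-t(\rho_1-\rho_0)\big)^2<v(\nu_0).$$

Its first moment is $m_1$, and its second moment $s$ is less than $m_2$.

We now correct the second moment. Let $\nu_3$ be regular with moments $m_1$ and $s+(m_2-s)/\varepsilon$, where $0<\varepsilon<1$. Then $\nu=(1-\varepsilon)\nu_2+\varepsilon\nu_3$ has moments $m_1$ and $m_2$. Both $\rho_2$ and $\rho_3$ take values in $[0,p]$ and have integral $m_1$, so $\int(\rho-\rho_2)^2\le2pm_1\varepsilon^2$. Hence $v(\nu)<v(\nu_0)$ for small $\varepsilon$.

(ii) Fix smooth functions $\psi_0,\dots,\psi_{r-2}$, supported in $[1/4,1/2]$, with $\int u^i\psi_j=\delta_{ij}$ for $0\le i,j\le r-2$. Put

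$$\xi_j=\int_0^\infty u^j\big(\phi_0-\mathbb 1_{[0,c]}\big)du,\qquad \rho=\rho_0+\sum_{j=0}^{r-2}\xi_j\psi_j .$$

Since $0\le\phi_0\le2ck(0)$ and $\phi_0$ vanishes beyond $2$, we have $\xi_j=O(c)$. For $c\le1/4$, we have $\rho_0'\le-k(3/4)$ almost everywhere on $[1/4,1/2]$. So for $c$ below some $c_*\le1/4$, $\rho$ is the tail of a regular measure with $b=1-c$.

The corresponding $\phi$ is $O(c)$ uniformly and vanishes beyond $2$, which gives the variance bound. The function $\phi-\mathbb 1_{[0,c]}$ has $L^1$ norm $O(c)$ and is orthogonal to the polynomials of degree at most $r-2$. The bias equals

$$-h\int_0^2\big(\phi(u)-\mathbb 1_{[0,c]}(u)\big)S'(hu)\,du,$$

and Taylor's formula for $S'$ gives the bias bound. □

**Corollary 2.1.** *Let $k$ be strictly decreasing on $[0,1[$.*

*(i) Let $f(1)>0$. Suppose that $F\in C^2$ and $nh^3=O(1)$, or that $F\in C^3$ and $nh^5\to0$. The estimator of Theorem 2.4(i) then satisfies*

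$$\limsup_{n\to\infty}\frac{MSE(F_G(x))}{\min\{MSE(F_G^0(x)),\,MSE(F_n(x))\}}<1 .$$

*(ii) Let $M>1$, $h=n^{-1/(2r-1)}\le1/2$ and $0<1-x\le c_*h$. Over the $F$ in Theorem 2.4(ii) with $\|f\|_\infty\le M$ and $\|F^{(r)}\|_\infty\le M$, the estimator given there has maximal MSE*

$$O\big((1-x)^2n^{-(2r-2)/(2r-1)}\big).$$

*No estimator has a maximal MSE of smaller order.*

*Proof.* (i) The squared bias is $o(h/n)$, so $MSE(F_G(x))=(f(1)v(\nu)+o(1))h/n$. The variances of $F_G^0(x)$ and $F_n(x)$ have the same form, with constants $v(\nu_0)$ and $c$. Finally, $v(\nu)<v(\nu_0)\le\int\phi_0=c$.

(ii) The upper bound follows from Theorem 2.4(ii), since $ch=1-x$. For the lower bound, take a smooth $\psi$ on $[0,\infty[$ that equals $1$ on $[0,1]$, vanishes beyond $2$, and has integral zero. For a small fixed $\varepsilon$, the densities $1$ and $1+\varepsilon h^{r-1}\psi((1-t)/h)$ belong to the class. Their $\chi^2$ divergence is $O(1/n)$, and their distribution functions differ at $x$ by $\varepsilon(1-x)h^{r-1}$. Le Cam's two-point bound [15, Theorem 2.2] completes the proof. □

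The rate in (ii) is also obtained by integrating a density estimator with a signed boundary kernel of high order. The corollary shows that (1) reaches it with an ordinary nonnegative kernel.

**Remark 2.1.** The higher orders have a price. If $F_G(x)\le1$ for every sample, then $0\le\phi\le1$ almost everywhere, and

$$\frac{c\Delta_1}{h}-\frac{\Delta_2}{2h^2}=\int_0^\infty(u-c)\big(\phi-\mathbb 1_{[0,c]}\big)du\ge\int_0^c(c-u)K(u-c)\,du>0 .$$

So a family whose bias is $o(h^2)$ for all smooth $F$ must give $F_G(x)>1$ for some samples. Truncation at $1$ never increases the error, so Corollary 2.1 also holds for $\min(F_G,1)$.

## 3. Numerical study

The values in this section come from closed formulas and involve no simulation. For the Epanechnikov kernel, $\mu_2=1/5$ and

$$a_1=\frac{(1-c)^3(3+c)}{16},\qquad a_2=\frac{(1-c)^4(4+c)}{40},\qquad a_3=\frac{(1-c)^5(5+c)}{80}.$$

The first threshold is the root $c_1\approx0.033$ of $m_1m_3=m_2^2$. For $c>c_1$, the best order is $3$ and $\beta_*=m_2^2/m_1-m_3$. The order $5$ is thus available only in about the last $3.3\%$ of the boundary region. By Theorem 2.2, a change of kernel can bring this fraction arbitrarily close to $\tan^2(\pi/12)=7-4\sqrt3\approx7.2\%$, but not beyond it.

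Table 1 compares the leading terms of the bias for the Beta$(3,1)$ distribution, which is one of the test cases of [1].

**Table 1.** Leading term of the bias at $x=1-ch$ for $F(t)=t^3$.

| $c$ | $F_C$ | $F_G$ with the $g$ of [1] | Infimum in Theorem 2.1 | $m_1/m_2$ |
|---|---|---|---|---|
| 0.10 | $-0.424\,h$ | $0.168\,h^2$ | $0.027\,h^3$ | 1.064 |
| 0.25 | $-0.257\,h$ | $0.390\,h^2$ | $0.157\,h^3$ | 0.515 |
| 0.50 | $-0.082\,h$ | $0.557\,h^2$ | $1.060\,h^3$ | 0.142 |
| 0.75 | $-0.011\,h$ | $0.597\,h^2$ | $10.42\,h^3$ | 0.018 |

A measure on $[0,1/h]$ can have the moments $m_1$ and $m_2$ only if $h\le m_1/m_2$, which explains the last column. The gain is largest near the end point. As $c\to1$, the reflected term in (1) disappears and $\beta_*\to\infty$, so the improvement cannot be uniform in $c$.

## 4. Conclusions

The second order bias of the generalized reflection estimator comes from keeping the transformation fixed as the bandwidth shrinks. A nonrandom transformation that varies with the bandwidth gives at least third order at every fixed $c\in\,]0,1[$. For strictly unimodal kernels it can lower the variance at the same time. Further progress is limited by a moment problem: the best exponent grows like $(32k(0)/c)^{1/4}$ for a log-concave kernel, and like $\pi/(4\sqrt c)$ when the kernel is optimized too.

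The results are pointwise, and we do not claim that the estimates are monotone in $x$. At the thresholds $c_N$ themselves we have only the bounds (16). The impossibility results do not cover transformations estimated from the data.
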